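# Algebraic multigrid can be polynomially cheaper than algebraic multilevel methods

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With two levels, algebraic multigrid (AMG) and the schemes that relax only the fine unknowns (hierarchical basis methods, multilevel block factorizations) converge under essentially the same conditions. We show that this equivalence fails with many levels. We construct sparse symmetric positive definite matrices of order $n$ for which an AMG V cycle has condition number at most 40 and complexity $O(n)$. We then bound the complexity of the other schemes from below, over all partitionings, interpolations, pivot block approximations and coarse matrices, Galerkin or not. We assume that the condition numbers are bounded at all levels and that no level coarsens by more than a small power of $n$.

For any $\delta>0$, there is a family on which every such V cycle has complexity at least $n^{3/2-\delta}$, and at least $n^{2-\delta}$ if it coarsens as far as AMG does. On a second family, every cycle stabilized by fixed polynomials has complexity at least $n^{1+c}$, where $c>0$ depends only on the bound on the condition numbers. For unscaled Galerkin V cycles, with structural non-zeros counted, a polynomial gap occurs already for $M$-matrices.

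KEY WORDS: algebraic multigrid; multilevel; incomplete factorization; Schur complement; lower bounds

## 1. INTRODUCTION

Two families of black box preconditioners compete for the solution of large sparse symmetric positive definite (SPD) systems

$$A\mathbf u=\mathbf b \tag{1}$$

Both split the unknowns into fine ($F$) and coarse ($C$) ones and recurse on the latter. AMG [2] relaxes all the unknowns of each level. The algebraic multilevel methods relax only the $F$ unknowns. They comprise the hierarchical basis block-diagonal, block-factorization and multigrid schemes (HBBD, HBBF, HBMG) and the multilevel block factorizations (MBF).

Notay [1] compared the two-level versions of these five schemes. He found that all are governed by the conditioning of the block $A_{FF}$ and by the C.B.S. constant $\hat\gamma$ of the interpolation. His analysis shows no benefit from relaxing the $C$ unknowns, and he concluded that any real difference has to be sought in the multilevel cycles.

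Differences are known for a *fixed* hierarchy. The classical hierarchical basis loses a factor $\log^2h^{-1}$ in two dimensions [3, 4] and $h^{-1}$ in three [5], whereas multigrid loses nothing. With two levels and optimal interpolation, full smoothing can beat $F$-relaxation [6]. Such facts do not separate the methods, because an algebraic method chooses its own hierarchy and its own cycle. One may improve the basis [7] or stabilize the cycle with polynomials [8, 9]. Moreover, Kyng *et al.* [10] proved that every symmetric diagonally dominant matrix has a spectrally equivalent approximate Cholesky factorization with $O(n)$ non-zeros, obtained as an MBF with sparsified Schur complements. It is thus natural to expect that, with the best choices, algebraic multilevel methods can do whatever AMG does.

We show that they cannot. In each of the following results, an AMG V cycle has complexity $O(n)$ and condition number at most 40. The competing schemes are assumed to have bounded condition numbers at all levels and a limited coarsening ratio.

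* **V cycles (Theorem 6).** There are matrices with a bounded number of non-zeros per row for which the competing V cycles have complexity at least $n^{3/2-\delta}$, and at least $n^{2-\delta}$ if they coarsen as far as AMG does. Every incomplete Cholesky factor with bounded condition number, in any ordering, has at least $n^{3/2-\delta}$ non-zeros.
* **Stabilized cycles (Theorem 8).** There are matrices with $O(n)$ non-zeros for which no polynomial cycle is of optimal order. For the standard algebraic multilevel iteration (AMLI), the work per digit of accuracy is at least $n^{1+1/60}$.
* **$M$-matrices (Theorem 9).** For a shifted graph Laplacian, unscaled Galerkin V cycles that coarsen down to $n^{2/3}$ unknowns need of order $n^{4/3}$ structural non-zeros.

The first two results allow arbitrary coarse matrices and count actual non-zeros. Our AMG hierarchies have $\kappa(A_{FF})$ bounded and $\hat\gamma$ bounded away from 1 at every level. Hence the two-level theory of [1] applies to them throughout, and the gap is a purely multilevel phenomenon.

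Earlier lower bounds that we know of concern exact elimination [11], or are reductions between classes of systems [12]. Our construction borrows the propagation form of Feynman and Kitaev [13], the random sign Hadamard transforms of [14] and the expander towers of [15, 16]. The mixing of shifted copies is in the spirit of distance amplification for codes [17].

Section 2 defines the schemes. Section 3 contains the construction and the analysis, and Section 4 some concluding remarks. Two auxiliary lemmas are proved in Appendix A.

### 1.1. Notation

We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $\kappa(X,Y)=\kappa(X^{-1}Y)$ for SPD matrices. This quantity is symmetric and submultiplicative. The Schur complement of $X$ on an index set $C$ is $\mathrm{Sc}(X,C)=((X^{-1})_{CC})^{-1}$, and

$$\mathbf v^T\mathrm{Sc}(X,C)\mathbf v=\min_{\mathbf u_C=\mathbf v}\mathbf u^TX\mathbf u \tag{2}$$

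Taking Schur complements is transitive, preserves $\preceq$ and does not increase $\kappa(X,Y)$. By interlacing, it does not increase the number of eigenvalues below a given threshold. If $X=GG^T$ with $G$ lower triangular and $C$ consists of the last indices, then $\mathrm{Sc}(X,C)=G_{CC}G_{CC}^T$.

The number of non-zeros of $X$ is $\mathrm{nnz}(X)$. For $S$ SPD, $\mathrm{size}(S)$ is the minimum of $\mathrm{nnz}(S)$ and of $\mathrm{nnz}(G)$ over all, possibly rectangular, $G$ with $GG^T=S$. The letter $c$ denotes positive absolute constants, which may change from line to line.

## 2. MULTILEVEL SCHEMES

All schemes use index sets $C_0=\{1,\dots,n\}\supset C_1\supset\dots\supset C_L$ of sizes $n_\ell$, SPD matrices $A_\ell$ on $C_\ell$ with $A_0=A$, and SPD preconditioners $B_\ell$ with $B_L=A_L$. At level $\ell$, the coarse set is $C_{\ell+1}$ and the fine set is $C_\ell\setminus C_{\ell+1}$. The *coarsening ratio* is $\rho=\max_\ell n_\ell/n_{\ell+1}$.

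### 2.1. Algebraic multigrid

Given interpolation matrices $J_\ell$ and symmetric smoothers $M_\ell$, set

$$p_\ell=\begin{pmatrix}J_\ell\\ I\end{pmatrix},\qquad A_{\ell+1}=p_\ell^TA_\ell p_\ell,\qquad \Phi_\ell=p_0\cdots p_{\ell-1}$$

The AMG V cycle is defined by

$$I-B_\ell^{-1}A_\ell=(I-M_\ell^{-1}A_\ell)(I-p_\ell B_{\ell+1}^{-1}p_\ell^TA_\ell)(I-M_\ell^{-1}A_\ell)$$

### 2.2. Schemes with $F$-relaxation

By [1, Sections 2.2–2.5], the two-level HBBD, HBBF, HBMG and MBF preconditioners all have the form

$$B^{-1}=\begin{pmatrix}X_{FF}&0\\0&0\end{pmatrix}+\begin{pmatrix}Y_{FC}\\ I\end{pmatrix}S^{-1}\begin{pmatrix}Y_{FC}\\ I\end{pmatrix}^T$$

where $S^{-1}$ stands for the coarse solve. They differ only in $X_{FF}$ and $Y_{FC}$. Thus $\mathrm{Sc}(B,C)=S$, and this is the only property that we use.

*Definition 1*

An *$F$-relaxation scheme with bound $\bar\kappa$* is a hierarchy as above such that, for $0\le\ell<L$,

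$$\mathrm{Sc}(B_\ell,C_{\ell+1})=\tilde A_{\ell+1},\qquad \tilde A_{\ell+1}^{-1}=\pi_\ell(B_{\ell+1}^{-1}A_{\ell+1})B_{\ell+1}^{-1} \tag{3}$$

for some polynomial $\pi_\ell$ of degree $\nu_\ell-1$, and

$$\kappa(B_\ell,A_\ell)\le\bar\kappa,\qquad\kappa(\tilde A_{\ell+1},A_{\ell+1})\le\bar\kappa$$

It is a *V cycle* if all $\nu_\ell=1$. It is *normalized* if, at all levels,

$$A_{\ell+1}\succeq\mathrm{Sc}(A_\ell,C_{\ell+1}),\qquad A_\ell\preceq B_\ell\preceq\bar\kappa A_\ell,\qquad 0\le t\,\pi_\ell(t)\le1\ \text{ on }[0,1]$$

Normalized schemes are the standard setting of AMLI theory [8]. The first of the three conditions holds for Galerkin matrices by (2). In general the coarse matrices are arbitrary, so they may be sparsified or rescaled.

### 2.3. Complexity

One cycle visits level $\ell$ a total of $w_\ell=\nu_0\cdots\nu_{\ell-1}$ times. We use the cycle complexity

$$\mathcal W=\sum_{\ell<L}w_\ell\,\mathrm{nnz}(A_\ell)+w_L\,\mathrm{nnz}(G_L)$$

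where $G_L$ is the Cholesky factor of $A_L$ in any chosen ordering. For V cycles, including AMG, all $w_\ell=1$.

Nothing is charged for $X_{FF}$ and $Y_{FC}$, so the $F$ unknowns may even be solved for exactly at no cost. Some restriction on $\rho$ is therefore unavoidable in a lower bound.

## 3. THEORETICAL ANALYSIS

### 3.1. A necessary condition

The coarse matrices of an $F$-relaxation scheme must stay close to the exact Schur complements of $A$, unless their levels are visited often. Let

$$\chi_\ell=\kappa\big(A_\ell,\mathrm{Sc}(A,C_\ell)\big)$$

*Lemma 1*

For an $F$-relaxation scheme with bound $\bar\kappa$:

(1) $\chi_{\ell+1}\le\bar\kappa^2\chi_\ell$.

(2) $\chi_\ell\le(2w_\ell)^{2\log_2\bar\kappa}$. In particular, $\chi_\ell\le\bar\kappa^2$ for a V cycle.

(3) If the scheme is normalized, $\chi_\ell\le\bar\kappa w_\ell^2$.

*Proof*

By (3), $\kappa(\tilde A_{\ell+1},\mathrm{Sc}(A_\ell,C_{\ell+1}))\le\bar\kappa$. Hence $\kappa(A_{\ell+1},\mathrm{Sc}(A_\ell,C_{\ell+1}))\le\bar\kappa^2$, which gives the first claim.

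Next, $\kappa(B_{j+1},\mathrm{Sc}(B_j,C_{j+1}))$ equals 1 if $\nu_j=1$ and is at most $\bar\kappa^2$ otherwise. The latter case occurs for at most $\log_2w_\ell$ indices $j<\ell$. Thus $\kappa(B_\ell,\mathrm{Sc}(B_0,C_\ell))\le\bar\kappa^{2\log_2w_\ell}$. Replacing $B_\ell$ by $A_\ell$ and $B_0$ by $A$ costs a factor $\bar\kappa^2$, which gives the second claim.

In the normalized case, Markov's inequality applied to $t\pi_j(t)$ gives $\pi_j\le\nu_j^2$ on $[0,1]$. Hence $B_{j+1}\preceq\nu_j^2\,\mathrm{Sc}(B_j,C_{j+1})$, and

$$\mathrm{Sc}(A,C_\ell)\preceq A_\ell\preceq B_\ell\preceq w_\ell^2\,\mathrm{Sc}(B_0,C_\ell)\preceq\bar\kappa w_\ell^2\,\mathrm{Sc}(A,C_\ell)\qquad\square$$

AMG is not subject to this condition, because its smoother contributes to $(B_\ell^{-1})_{CC}$. We therefore look for a matrix with a good AMG hierarchy but no sparse approximate Schur complement on *any* set of some intermediate size.

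### 3.2. The matrices

Let $m=2^d$, $T$ and $N$ be powers of two with $2\le T\le m$ and $N\ge T^4$. Set $n=4mTN$ and $\varepsilon=n^{-10}$, and let $K$ be an orthogonal projector of order $m$. Appendix A provides two ingredients.

* Laplacians $\Lambda_N$ of connected graphs with $N$ vertices and degree at most 3. Their non-zero eigenvalues lie in $[\frac16,6]$, and $\Lambda_NP=P\Lambda_{N/2}$, where $P$ aggregates the vertices $2g-1$ and $2g$.
* Orthogonal $m\times m$ matrices $U_1,\dots,U_{T-1}$ with two non-zeros per row and column. With $V_0=I$ and $V_t=U_t\cdots U_1$, they satisfy

$$(V_tV_s^T)_{yy'}^2\le 6d/m\quad\text{for all }y,y'\text{ whenever }|t-s|\ge d \tag{4}$$

We first use auxiliary variables $\mathbf x_{g,a}(t)\in\mathbb R^m$, indexed by a *copy* $1\le g\le N$, a *component* $1\le a\le4$ and a *time* $0\le t<T$. Define

$$E_0(\mathbf x)=\sum_{g,a}\sum_{t\ge1}\|\mathbf x_{g,a}(t)-U_t\mathbf x_{g,a}(t-1)\|^2+\sum_{a,t}\sum_{g,h}(\Lambda_N)_{gh}\,\mathbf x_{g,a}(t)^T\mathbf x_{h,a}(t)$$

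$$E(\mathbf x)=E_0(\mathbf x)+\varepsilon^2\sum_{g,a}\|\mathbf x_{g,a}(0)\|^2+\varepsilon\sum_a\|K\mathbf x_{1,a}(0)\|^2 \tag{5}$$

The actual unknowns mix the four components at different times. Let $H$ be a $4\times4$ Hadamard matrix, with entries $\pm1$. Assign to each copy a shift $s(g)\in\{0,\dots,T-1\}^4$, using each shift $N/T^4$ times and taking $s(1)=0$. An unknown has an index $i=(g,b,t,y)$, with $1\le b\le4$ and $1\le y\le m$. It has four times $t_a(i)=(t+s_a(g))\bmod T$, and its value is

$$u_i=\tfrac12\sum_{a=1}^4H_{ba}\,[\mathbf x_{g,a}(t_a(i))]_y \tag{6}$$

On each copy, this is an orthogonal change of variables $\mathbf u_g=R_g\mathbf x_g$ with four non-zeros per row and column. We define $A$ by $\mathbf u^TA\mathbf u=E(\mathbf x)$.

In the variables $\mathbf x$, the form $E_0$ has at most 8 non-zeros per row. Hence $A$ has at most 128 non-zeros per row, plus at most $4m^2$ in total from the last term of (5).

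The substitution $\mathbf x_{g,a}(t)=V_t\mathbf z_{g,a}(t)$ turns $E_0$ into $4m$ uncoupled copies of $I\otimes\Delta+\Lambda_N\otimes I$, where $\Delta$ is the Laplacian of the path with $T$ vertices. The Cauchy–Schwarz inequality along the path gives

$$(\Delta^+)_{tt}\le T,\qquad\lambda_2(\Delta)\ge T^{-2},\qquad\Delta+\alpha\,\mathbf e_0\mathbf e_0^T\succeq\alpha T^{-2}I\quad(0\le\alpha\le1) \tag{7}$$

Thus $\varepsilon^2T^{-2}I\preceq A\preceq11I$, and $\kappa(A)$ is polynomial in $n$.

Let $A^\circ$ be obtained by replacing the last term of (5) by its average over the copies, $(\varepsilon/N)\sum_{g,a}\|K\mathbf x_{g,a}(0)\|^2$. Then $A^\circ\preceq11I$ as well, and

$$|\mathbf u^T(A-A^\circ)\mathbf u|\le3\sqrt\varepsilon\;\mathbf u^TA^\circ\mathbf u \tag{8}$$

To see this, let $\bar{\mathbf x}_a$ be the mean of $\mathbf x_{g,a}(0)$ over $g$. Set $\alpha^2=\varepsilon\sum_a\|K\bar{\mathbf x}_a\|^2$ and $\beta^2=\sum_{g,a}\|\mathbf x_{g,a}(0)-\bar{\mathbf x}_a\|^2$. The left-hand side of (8) is at most $2\sqrt\varepsilon\,\alpha\beta+\varepsilon\beta^2$, whereas $\mathbf u^TA^\circ\mathbf u\ge\alpha^2+\beta^2/6$.

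Finally, we describe the modes of lowest energy. Fix a component $a$ and $\mathbf z\in\mathbb R^m$. Take $\mathbf x_{g,a}(t)=2V_t\mathbf z$ for all $g$, and let the other components vanish. Then $\mathbf u=\Psi\mathbf z$, where the rows of $\Psi$ are the unit vectors $\boldsymbol\psi_i^T=H_{ba}\mathbf e_y^TV_{t_a(i)}$, and

$$\Psi^TA\Psi=4N\varepsilon^2I+4\varepsilon K \tag{9}$$

Each pair $(t_a(i),y)$ occurs for $4N$ unknowns, and the rows of each $V_t$ are orthonormal. Hence, for every $i$,

$$\sum_{j:\,|t_a(j)-t_a(i)|<d}(\boldsymbol\psi_i^T\boldsymbol\psi_j)^2\le8dN \tag{10}$$

For all other $j$, (4) gives $(\boldsymbol\psi_i^T\boldsymbol\psi_j)^2\le6d/m$.

### 3.3. Analysis of AMG

*Theorem 2 (analysis of AMG)*

For $n$ large enough, $A$ has an AMG V cycle with $n_{\ell+1}=n_\ell/2$, $n_L=4mT$, at most 16 non-zeros per row of $J_\ell$, and $M_\ell=11\cdot2^\ell I$, such that:

(1) $\kappa(B_\ell,A_\ell)\le40$ at all levels.

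(2) $\mathcal W=O(n)$ if $K=0$, and $\mathcal W=O(n+m^2\log N)$ in general.

(3) $\kappa(A_{FF})\le132$ and $1-\hat\gamma^2\ge1/132$ at all levels.

The same conclusions hold for the matrix $\Lambda_n+n^{-3}I$, with $n_L=1$ and $\mathcal W=O(n)$.

*Proof*

Declare the odd copies coarse and interpolate by $\mathbf u_{2g}=R_{2g}R_{2g-1}^T\mathbf u_{2g-1}$. In the variables $\mathbf x$, this is pairwise aggregation of the copies. Repeat until only the first copy remains. Then $A_\ell$ has the form (5) with $N/2^\ell$ copies, all terms but the last being multiplied by $2^\ell$. Hence $\mathrm{nnz}(A_\ell)\le128n_\ell+4m^2$, and the term $4m^2$ is absent if $K=0$.

Since $s(1)=0$, the form of $A_L$ is the same in the variables $\mathbf u$ and $\mathbf x$. It is a form in the unknowns of time 0, plus the squares of linear forms that each involve one unknown of time $t$ and two of time $t-1$. With the unknowns ordered by decreasing time, these linear forms are columns of the Cholesky factor. Hence $\mathrm{nnz}(G_L)\le12mT+4m^2$, again without the last term if $K=0$. This proves (2).

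For (1), consider level 0; the other levels are treated in the same way. The matrix $I-B_0^{-1}A$ is the product of the factors $I-X_\ell A$ for $\ell=0,\dots,L-1,L,L-1,\dots,0$, where

$$X_\ell=\Phi_\ell M_\ell^{-1}\Phi_\ell^T\quad(\ell<L),\qquad X_L=\Phi_LA_L^{-1}\Phi_L^T$$

The middle factor is an $A$-orthogonal projector, so the eigenvalues of the product are non-negative. Since $\Phi_\ell^T\Phi_\ell=2^\ell I$ and $\Phi_L^TA^\circ\Phi_L=A_L$, one has $0\preceq X_\ell\preceq(A^\circ)^{-1}$ for all $\ell$.

Replace $A$ by $A^\circ$ in every factor. Each factor then has $A^\circ$-norm at most 1. It leaves invariant both the space of vectors whose $\mathbf x$ does not depend on $g$ and the orthogonal complement of this space. On the first space the middle factor vanishes. On the second, $A^\circ\succeq\frac16I$, so the two outer factors have norm at most $65/66$. The product thus has $A^\circ$-norm at most $(65/66)^2$.

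By (8), restoring $A$ changes each factor by at most $3\sqrt\varepsilon$ in this norm. It therefore changes the product by at most $(1+3\sqrt\varepsilon)^{2L+1}-1$, which tends to 0. Since $1-(65/66)^2>1/40$, claim (1) follows.

For (3), the distance from $\mathbf v$ to the range of $p_\ell$ is $\|\mathbf v_F-J_\ell\mathbf v_C\|/\sqrt2$. The spectral gap of $\Lambda_{N/2^\ell}$ therefore gives

$$2^\ell\|\mathbf v_F-J_\ell\mathbf v_C\|^2\le12\,\mathbf v^TA_\ell\mathbf v$$

Taking $\mathbf v_C=0$ and using $A_\ell\preceq11\cdot2^\ell I$ bounds $\kappa(A_{FF})$. Further, $(1-\hat\gamma^2)^{-1}$ is the maximum of $\|\mathbf v_F-J_\ell\mathbf v_C\|_{A_{FF}}^2/\mathbf v^TA_\ell\mathbf v$ [1, Theorem 10 with $D_{FF}=A_{FF}$], so it is at most 132.

For $\Lambda_n+n^{-3}I$ the same proof applies, with one unknown per copy, $R_g=1$ and $A^\circ=A$. $\square$

### 3.4. Sparse approximations of Schur complements

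Throughout this subsection, $C$ is an arbitrary set of unknowns with

$$|C|=\theta n,\qquad\theta T\ge1024\,d \tag{30}$$

(The label (30) is used for this standing assumption in the rest of the paper.) We show that $\mathrm{Sc}(A,C)$ has few small eigenvalues, whereas any sparse matrix close to it would have many.

*Lemma 3*

$\mathrm{Sc}(A,C)$ has at most $8m$ eigenvalues smaller than $1/(2\theta T^2)$.

*Proof*

Let $A'\preceq A$ be the matrix of the form $E_0$; its kernel has dimension $4m$. If $\mathbf f$ is orthogonal to this kernel, then

$$\mathbf f^TA^{-1}\mathbf f=\max_{\mathbf u}\,(2\mathbf f^T\mathbf u-\mathbf u^TA\mathbf u)\le\mathbf f^T(A')^+\mathbf f\le6\|\mathbf f\|^2+\mathbf f^TX\mathbf f$$

Here $X$ consists, in the variables $\mathbf z_{g,a}(t)$, of $4m$ uncoupled copies of $N^{-1}\mathbf 1\mathbf 1^T\otimes\Delta^+$. By (6) and (7),

$$X_{ii}=\frac1{4N}\sum_a(\Delta^+)_{t_a(i)t_a(i)}\le\frac TN$$

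Hence $\mathrm{tr}\,X_{CC}\le4m\theta T^2$, and at most $4m$ eigenvalues of $X_{CC}$ exceed $\theta T^2$. Therefore $(A^{-1})_{CC}\preceq(6+\theta T^2)I\preceq2\theta T^2I$ on a subspace of $\mathbb R^C$ of codimension at most $8m$. $\square$

The next lemma is the reason for mixing four components. The set $C$ may be concentrated in time for some of them, but not strongly for all four.

*Lemma 4*

Let $\sigma=2^{-14}\theta^{1/4}T/d$. There is a component $a$ such that the matrix

$$\Gamma_{ij}=\boldsymbol\psi_i^T\boldsymbol\psi_j\,\exp\!\big(-(t_a(i)-t_a(j))^2/\sigma^2\big),\qquad i,j\in C$$

is positive semidefinite, and the sum of its eigenvalues other than the $8m$ largest is at least $|C|/16$.

*Proof*

For any $a$, the matrix $\Gamma$ is the entrywise product of two positive semidefinite matrices, and it has unit diagonal.

Let $\xi=\theta^{1/4}/2$. Call a time $t$ *heavy for $a$* if more than $|C|/(\xi T)$ elements of $C$ have $t_a(i)=t$. There are at most $\xi T$ such times for each $a$. The vector $(t_1(i),\dots,t_4(i))$ is equidistributed over all $n$ unknowns, so at most $\xi^4n\le|C|/2$ unknowns have four heavy times. Hence, for some $a$, the set $C'$ of those $i\in C$ for which $t_a(i)$ is not heavy has $|C'|\ge|C|/8$.

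Fix $i\in C'$. By (10), (4) and $\sum_{k\ne0}e^{-2k^2/\sigma^2}\le2\sigma$,

$$\sum_{j\in C'}\Gamma_{ij}^2\le8dN+\frac{6d}m\,\frac{|C|}{\xi T}\,2\sigma\le\frac{|C|}{512m}+\frac{|C|}{512m}\le\frac{|C'|}{32m}$$

where we used $8dN=2d|C|/(\theta Tm)$ and (30). The $8m$ largest eigenvalues of $\Gamma_{C'C'}$ thus sum to at most $\sqrt{8m}\,\|\Gamma_{C'C'}\|_{\mathrm F}\le|C'|/2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The others sum to at least $|C'|/2$. By interlacing, the same lower bound holds for $\Gamma$. $\square$

*Theorem 5*

There is an absolute constant $c_1\in(0,1]$ with the following property. Let $C$ satisfy (30), and let $S$ be an SPD matrix with

$$\kappa\big(S,\mathrm{Sc}(A,C)\big)\le c_1d^{-5}\theta^{-1/2}$$

Then

$$\mathrm{nnz}(S)\ge c\,n\,m/T^4,\qquad\mathrm{size}(S)\ge c\,n\,(m/T^5)^{1/2}$$

*Proof*

Let $\chi=c_1d^{-5}\theta^{-1/2}$, and scale $S$ so that $\chi^{-1}\mathrm{Sc}(A,C)\preceq S\preceq\mathrm{Sc}(A,C)$. In particular $\|S\|\le11$. Take $a$ and $\Gamma$ from Lemma 4. By Lemma 3, $S\succeq(2\chi\theta T^2)^{-1}(I-\Pi)$ for an orthogonal projector $\Pi$ of rank at most $8m$. Therefore

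$$\mathrm{tr}(S\Gamma)\ge\frac1{2\chi\theta T^2}\,\frac{|C|}{16}=\frac n{32\chi T^2} \tag{11}$$

We now bound this trace from above by comparing $\Gamma$ with $\Gamma^0=\Psi_C\Psi_C^T$, where $\Psi_C$ consists of the rows of $\Psi$ in $C$. By (2) and (9),

$$\mathrm{tr}(S\Gamma^0)\le\mathrm{tr}(\Psi^TA\Psi)\le1$$

Split $C$ into the sets $D_t=\{i\in C:t_a(i)=t\}$. Then

$$\mathrm{tr}\big(S(\Gamma^0-\Gamma)\big)=\sum_{t,s}\big(1-e^{-(t-s)^2/\sigma^2}\big)\,\mathrm{tr}\big(\Psi_{D_t}^TS_{D_tD_s}\Psi_{D_s}\big)$$

If $|t-s|<d$, the first factor is at most $d^2/\sigma^2$. The second is at most $11\sqrt{|D_t||D_s|}\le\frac{11}2(|D_t|+|D_s|)$ in absolute value. These terms thus contribute at most $22d^3|C|/\sigma^2$. For $|t-s|\ge d$ we use (4) entry by entry. Altogether,

$$\mathrm{tr}(S\Gamma)\le1+22\cdot2^{28}\,\frac{d^5\theta^{1/2}n}{T^2}+\Big(\frac{6d}m\Big)^{1/2}\sum_{i,j}|S_{ij}| \tag{12}$$

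If $c_1$ is small enough, the second term is at most $n/(128\chi T^2)$. So is the first, because $\chi\le T^{1/2}$, $n\ge4T^6$ and $T\ge1024$. Comparing (11) with (12) and using $\chi\sqrt d\le\theta^{-1/2}$ gives

$$\sum_{i,j}|S_{ij}|\ge c\,n\,(\theta m)^{1/2}/T^2 \tag{13}$$

The left-hand side is at most $\mathrm{nnz}(S)^{1/2}\|S\|_{\mathrm F}\le11(\theta n\,\mathrm{nnz}(S))^{1/2}$, which proves the first bound.

The left-hand side is also at most $11\,\mathrm{nnz}(S)$. If $S=GG^T$ and $G$ has columns $\mathbf g_k$, it is at most

$$\sum_k\|\mathbf g_k\|_1^2\le\sum_k\mathrm{nnz}(\mathbf g_k)\,\|\mathbf g_k\|^2\le11\,\mathrm{nnz}(G)$$

Since $\theta\ge1/T$, the second bound follows from (13). $\square$

We apply this theorem with $m=T^k$, where $k$ is fixed and $T$ is large. Consider an $F$-relaxation scheme with $\rho\le T^{0.08}$. Let $\ell^*$ be the first level with $n_\ell\le nT^{-0.9}$, or $\ell^*=L$ if there is none. All levels $\ell\le\ell^*$ have $n_\ell\ge nT^{-0.98}$ and hence satisfy (30). Moreover,

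$$\chi_{\ell^*}\le T^{0.44}\quad\Longrightarrow\quad\mathcal W\ge c\,n\,(m/T^5)^{1/2} \tag{14}$$

Indeed, $T^{0.44}\le c_1d^{-5}\theta^{-1/2}$ whenever $\theta\le T^{-0.9}$. If $n_{\ell^*}\le nT^{-0.9}$, we apply Theorem 5 to $S=A_{\ell^*}$. Otherwise we apply it to the Schur complement of $A_L$ on its last $\lfloor nT^{-0.9}\rfloor$ unknowns, whose Cholesky factor is a submatrix of $G_L$.

### 3.5. Analysis of V cycles

*Theorem 6 (analysis of V cycles)*

For every $\delta>0$ there are $\eta>0$ and SPD matrices $A$ of arbitrarily large order $n$, with at most 128 non-zeros per row and polynomial condition number, such that:

(1) An AMG V cycle has $\kappa(B_0,A)\le40$ and $\mathcal W=O(n)$.

(2) Every $F$-relaxation V cycle with $\bar\kappa\le n^\eta$ and $\rho\le n^\eta$ has $\mathcal W\ge n^{3/2-\delta}$. If its coarsest level is not larger than that of the AMG cycle, one of its coarse matrices has at least $n^{2-\delta}$ non-zeros.

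(3) If $G$ is lower triangular in some ordering of the unknowns and $\kappa(GG^T,A)\le n^\eta$, then $\mathrm{nnz}(G)\ge n^{3/2-\delta}$.

*Proof*

Take $K=0$, $N=T^4$ and $m=T^k$, where the integer $k\ge1$ satisfies $9/(k+5)<\delta$. Then $n=4T^{k+5}$, and the two bounds of Theorem 5 read $c\,n^2T^{-9}$ and $c\,n^{3/2}T^{-5}$. For large $T$ they exceed $n^{2-\delta}$ and $n^{3/2-\delta}$, respectively. Let $\eta=1/(20(k+5))$, so that $n^\eta\le T^{0.08}$.

Claim (1) is Theorem 2. For (2), Lemma 1 gives $\chi_{\ell^*}\le T^{0.16}$, and (14) applies. If $n_L\le4mT=n/T^4$, then $n_{\ell^*}\le nT^{-0.9}$, and the first bound of Theorem 5 applies to $A_{\ell^*}$. For (3), apply Theorem 5 to $S=G_{CC}G_{CC}^T$, where $C$ consists of the last $\lfloor nT^{-0.9}\rfloor$ unknowns. $\square$

Claim (3) makes no assumption on levels or coarse matrices. It also excludes sparse stable hierarchical bases. Indeed, the passage from nodal values to generalized hierarchical coefficients is a unit triangular matrix whose off-diagonal blocks are the $-J_\ell$. If $A$ is spectrally equivalent to a diagonal matrix in such a basis, the interpolation matrices alone must have at least $n^{3/2-\delta}-n$ non-zeros.

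The AMG cycle above stops at a large level that has a sparse Cholesky factor. The competing schemes are allowed to do the same, and the separation does not depend on this feature. With $N=mT$ instead, the coarsest AMG level has $2\sqrt n$ unknowns and may be solved as a dense system. For large $k$, the same proof then gives the exponents $3/2-\delta$ and $5/4-\delta$ in place of $2-\delta$ and $3/2-\delta$.

### 3.6. Analysis of stabilized cycles

A polynomial cycle can tolerate a large $\chi_\ell$ by visiting level $\ell$ many times. We now choose $K$ so that each visit costs almost as much as one on the finest level.

*Lemma 7*

Let $n\ge m^2$ and let $m$ be large enough. There is a projector $K$ such that, for every $C$ satisfying (30) and every SPD matrix $S$ with $\kappa(S,\mathrm{Sc}(A,C))\le n$,

$$\mathrm{size}(S)\ge c\,m^2/d^2$$

*Proof*

Let $r=\lfloor m/(140d)\rfloor$, and let $Z$ be an $m\times r$ matrix with independent standard normal entries. Let $K$ be the orthogonal projector whose kernel is the range of $Z$. Let $\Psi$ be the matrix of Section 3.2 for $a=1$; it does not depend on $K$.

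Suppose that some $C$ and $S$ satisfy the hypotheses and that $\mathrm{size}(S)\le r^2/12$. Scale $S$ so that $n^{-1}\mathrm{Sc}(A,C)\preceq S\preceq\mathrm{Sc}(A,C)$, and set $Q=\Psi_C^TS\Psi_C$. We first show that $Q$ has at least $r$ eigenvalues not smaller than $\varepsilon/n^2$.

In the variables $\mathbf z_{g,a}(t)$ and in an eigenbasis of $K$, the matrix $A^\circ$ splits into $4m$ blocks

$$I\otimes(\Delta+\alpha\,\mathbf e_0\mathbf e_0^T)+\Lambda_N\otimes I$$

All but $4r$ of them have $\alpha\ge\varepsilon/N$. By (7), $A^\circ$ has at most $4r$ eigenvalues below $\varepsilon/(NT^2)$, a threshold that is at least $4\varepsilon/n$. By (8) and interlacing, $S$ has at most $4r$ eigenvalues below $\varepsilon/n^2$.

Next, $\Psi_C\Psi_C^T$ has trace $|C|$ and rank at most $m$. By (4), (10) and (30), its squared Frobenius norm is at most $7d|C|^2/m$. Its $5r$ largest eigenvalues therefore sum to at most $|C|/2$, and the next one is at least $|C|/(2m)\ge1$. Thus $\|\Psi_C\mathbf z\|\ge\|\mathbf z\|$ on a subspace of dimension $5r$. Together with the bound on $S$, this proves the assertion on $Q$.

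On the other hand, (2) and (9) give $\mathbf z^TQ\mathbf z\le4N\varepsilon^2\|\mathbf z\|^2$ on the range of $Z$.

Now take the matrix that realizes $\mathrm{size}(S)$, namely $S$ or a factor without zero columns. Embed it in an $n\times n$ array and round its entries towards zero to multiples of $\varepsilon^3$. The entries are at most 11 in absolute value, so the rounded array, together with its type, has at most $2n^{33r^2/12}$ possible values. Rounding changes $S$ by at most $8\sqrt n\,\varepsilon^3$ in norm, and hence changes $Q$ by at most $\varepsilon^2$. Adding $\varepsilon^2I$ to the perturbed $Q$ gives a matrix $Q'$ that depends only on the rounded data and satisfies

$$Q\preceq Q'\preceq Q+2\varepsilon^2I$$

Let the columns of $Y$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $Q'$, selected by a fixed rule. For $\mathbf z$ in the range of $Z$,

$$\varepsilon n^{-2}\|Y^T\mathbf z\|^2\le\mathbf z^TQ'\mathbf z\le n\varepsilon^2\|\mathbf z\|^2,\qquad\text{that is,}\qquad\|Y^T\mathbf z\|^2\le n^{-7}\|\mathbf z\|^2$$

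With probability at least $1/2$ one has $\|Z\|_{\mathrm F}^2\le n$. In that case all $r^2$ entries of $Y^TZ$ are at most $n^{-3}$ in absolute value. For a fixed $Y$ these entries are independent standard normal variables, so this has probability at most $n^{-3r^2}$. Summing over the possible $Y$ gives at most $2n^{-r^2/4}<1/2$. Hence, with positive probability, no such $C$ and $S$ exist. $\square$

*Theorem 8 (analysis of stabilized cycles)*

There are SPD matrices $A$ of arbitrarily large order $n$, with $O(n)$ non-zeros and polynomial condition number, such that:

(1) An AMG V cycle has $\kappa(B_0,A)\le40$ and $\mathcal W=O(n)$.

(2) For each fixed $\bar\kappa\ge2$ and all sufficiently large $n$, every $F$-relaxation scheme with bound $\bar\kappa$ and $\rho\le n^{1/200}$ has

$$\mathcal W\ge n^{1+1/(60\log_2\bar\kappa)}$$

(3) For all sufficiently large $n$ and any $\bar\kappa$, every normalized scheme with $\rho\le n^{1/200}$ has

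$$\sqrt{\bar\kappa}\;\mathcal W\ge n^{1+1/60}$$

*Proof*

Take $m=T^6$, let $N$ be the smallest power of two not less than $dT^5$, and take $K$ from Lemma 7. Then $4dm^2\le n\le8dm^2$, so that $T=n^{1/12-o(1)}$ and $n^{1/200}\le T^{0.08}$. Since $\log_2N\le d$, claim (1) follows from Theorem 2.

Because $\mathcal W\ge n$, we may assume $\bar\kappa\le n^{1/4}$ in (3), and this also holds in (2). If $\chi_{\ell^*}\le T^{0.44}$, then (14) gives $\mathcal W\ge c\,nT^{1/2}$, which proves both claims.

Otherwise, let $\ell\le\ell^*$ be the first level with $\chi_\ell>T^{0.44}$. By Lemma 1(1), $\chi_\ell\le\bar\kappa^2T^{0.44}\le n$. Lemma 7 then gives

$$\mathcal W\ge w_\ell\,\mathrm{size}(A_\ell)\ge c\,w_\ell\,n/d^3$$

By Lemma 1(2), $2w_\ell\ge T^{0.22/\log_2\bar\kappa}$. In the normalized case, Lemma 1(3) gives $\sqrt{\bar\kappa}\,w_\ell\ge T^{0.22}$. Both claims follow because $0.22/12>1/60$. $\square$

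### 3.7. Galerkin V cycles for $M$-matrices

By [10], Theorem 6(3) cannot hold for diagonally dominant matrices. With Galerkin coarse matrices, however, a gap appears already for a graph Laplacian. In this subsection we count the *structural* non-zeros of $A_\ell=\Phi_\ell^TA\Phi_\ell$, that is, those of the symbolic product, without regard to cancellation.

*Theorem 9 (analysis of Galerkin V cycles)*

Let $A=\Lambda_n+n^{-3}I$ with $n\ge64$. Consider an $F$-relaxation V cycle with Galerkin matrices for arbitrary interpolations, with all $\pi_\ell=1$ and with $n_L\le n^{2/3}$. Assume that the spectra of all $B_\ell^{-1}A_\ell$ lie in $[\mu^{-1},\mu]$. Then some $A_\ell$ has at least $c\,n^{4/3}/(\rho\mu^4)$ structural non-zeros.

*Proof*

Take a level of size $k$ with $n^{2/3}\le k\le\rho n^{2/3}$, and write $C=C_\ell$ and $\Phi=\Phi_\ell$. By (3), $B_\ell=\mathrm{Sc}(B_0,C)$. Hence $A_\ell\preceq\chi\,\mathrm{Sc}(A,C)$ with $\chi=\mu^2$, and we may assume $\chi\le n$. If $\mathbf u=\Phi\mathbf v$ has mean $\bar u$, then $\mathbf u_C=\mathbf v$ and

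$$\|\mathbf u-\bar u\mathbf 1\|^2\le6\chi\,\mathbf v^T\mathrm{Sc}(A,C)\mathbf v\le42\chi\|\mathbf v\|^2 \tag{15}$$

For $\mathbf v=\mathbf 1$, the middle term is at most $6/n$ by (2). Therefore all entries of $\Phi\mathbf 1$ are at least $1/2$.

Let column $\boldsymbol\phi_i$ of $\Phi$ have $s_i$ non-zeros, and let its support meet the supports of $q_i$ columns. The number of structural non-zeros is at least $q=\sum_iq_i$. Let $\mathbf v$ be the indicator of these $q_i$ columns. Then $\Phi\mathbf v\ge1/2$ on the support of $\boldsymbol\phi_i$, and $\Phi\mathbf v$ vanishes at $k-q_i$ points of $C$. Pairing points of these two sets in (15) gives

$$\min(s_i,k-q_i)\le336\chi q_i$$

Let $\mathcal I=\{i:q_i\ge k/(2000\chi)\}$. If $|\mathcal I|\ge k/(2000\chi)$, then $q\ge c\,k^2/\chi^2$ and we are done.

Otherwise, apply (15) to the indicator of $\mathcal I$. The corresponding $\mathbf u$ vanishes at $k/2$ points or more, so $\bar u^2\le84/2000<1/16$. Hence

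$$\sum_{i\notin\mathcal I}\mathbf 1^T\boldsymbol\phi_i\ge n/2-n/4=n/4$$

For $i\notin\mathcal I$ one has $s_i\le336\chi q_i\le n/2$, and (15) then gives $\|\boldsymbol\phi_i\|^2\le84\chi$. Thus $\mathbf 1^T\boldsymbol\phi_i\le168\chi\sqrt{q_i}$. Summing gives $n/4\le168\chi\sqrt{kq}$, that is, $q\ge c\,n^2/(k\chi^2)$. $\square$

For the same matrix, the AMG V cycle of Theorem 2 is plain pairwise aggregation, and it has $O(n)$ structural non-zeros.

## 4. CONCLUSIONS

The two conditions that govern the two-level schemes can hold uniformly at all levels, and AMG can be of optimal order, although no algebraic multilevel method in the sense of Definition 1 with a limited coarsening ratio is. The reason lies in the relaxation of the $C$ unknowns. Without it, the coarse matrices have to approximate the true Schur complements, and these may admit no sparse approximation however the $C$ set is chosen.

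The results have limits. The matrices are built for the purpose and do not come from partial differential equations. The exponent in Theorem 8 is small, and we have not tried to optimize it. The bounds are stated in terms of condition numbers. They therefore do not address the superlinear convergence of the conjugate gradient method, nor cycles with inner Krylov iterations. Finally, we exhibit a good AMG hierarchy but do not claim that a standard coarsening algorithm would find it.

## APPENDIX A

*Lemma A.1*

For $N=1,2,4,\dots$ there are Laplacians $\Lambda_N$ of connected, possibly weighted, graphs with $N$ vertices and degree at most 3 with the following properties. Their non-zero eigenvalues lie in $[\frac16,6]$, and $\Lambda_NP=P\Lambda_{N/2}$ for $N\ge2$, where $P=I_{N/2}\otimes(1\;\,1)^T$.

*Proof*

Take $\Lambda_1=0$, let $\Lambda_2$ be the Laplacian of one edge of weight 2, and let $\Lambda_4$ be that of the complete graph. The claims for these follow by inspection.

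Marcus, Spielman and Srivastava [16] proved that every 3-regular graph has a signing of its edges whose signed adjacency matrix has all eigenvalues at most $2\sqrt2$. The spectrum of the corresponding 2-lift is the union of the spectra of the original and the signed adjacency matrices [15]. For $N\ge8$, let $\Lambda_N$ be the Laplacian of such a lift of the previous graph, with the two vertices above $g$ numbered $2g-1$ and $2g$. Then $\Lambda_NP=P\Lambda_{N/2}$, and the new eigenvalues lie in $[3-2\sqrt2,6]\subset[\frac16,6]$. $\square$

*Lemma A.2*

For $m=2^d$ and $2\le T\le m$, there are orthogonal matrices $U_t$ with two non-zeros per row and column that satisfy (4).

*Proof*

Index the coordinates by strings of $d$ bits. Let $U_t=F_tD_t$, where $F_t$ applies the orthogonal $2\times2$ Hadamard matrix to bit number $t\bmod d$. The $D_t$ are diagonal matrices of independent random signs.

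For $t\ge s+d$,

$$V_tV_s^T=(U_t\cdots U_{t-d+2}F_{t-d+1})\,D_{t-d+1}\,(U_{t-d}\cdots U_{s+1})$$

The first factor acts once on each bit, so all its entries are $\pm m^{-1/2}$. The last factor is orthogonal. Conditionally on these two factors, each entry of the product is a sum of random signs whose coefficients have squares summing to $1/m$. By Hoeffding's inequality, its square exceeds $6d/m$ with probability at most $2e^{-3d}$. There are at most $m^4/2$ entries to consider, and $m^4e^{-3d}<1$. The case $s\ge t+d$ follows by transposition. $\square$

## REFERENCES

1. Notay Y. Algebraic multigrid and algebraic multilevel methods: a theoretical comparison. *Numerical Linear Algebra with Applications* 2005; **12**:419–451.
2. Stüben K. An introduction to algebraic multigrid. In *Multigrid*, Trottenberg U, Oosterlee CW, Schüller A. Academic Press: London, 2001; 413–532.
3. Yserentant H. On the multi-level splitting of finite element spaces. *Numerische Mathematik* 1986; **49**:379–412.
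4. Bank RE, Dupont TF, Yserentant H. The hierarchical basis multigrid method. *Numerische Mathematik* 1988; **52**:427–458.
5. Ong MEG. Hierarchical basis preconditioners in three dimensions. *SIAM Journal on Scientific Computing* 1997; **18**:479–498.
6. Brannick J, Cao F, Kahl K, Falgout RD, Hu X. Optimal interpolation and compatible relaxation in classical algebraic multigrid. *SIAM Journal on Scientific Computing* 2018; **40**:A1473–A1493.
7. Chow E, Vassilevski PS. Multilevel block factorizations in generalized hierarchical bases. *Numerical Linear Algebra with Applications* 2003; **10**:105–127.
8. Axelsson O, Vassilevski PS. Algebraic multilevel preconditioning methods, II. *SIAM Journal on Numerical Analysis* 1990; **27**:1569–1590.
9. Vassilevski PS. On two ways of stabilizing the hierarchical basis multilevel methods. *SIAM Review* 1997; **39**:18–53.
10. Kyng R, Lee YT, Peng R, Sachdeva S, Spielman DA. Sparsified Cholesky and multigrid solvers for connection Laplacians. *Proceedings of the 48th ACM Symposium on Theory of Computing*, 2016; 842–850.
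11. Hoffman AJ, Martin MS, Rose DJ. Complexity bounds for regular finite difference and finite element grids. *SIAM Journal on Numerical Analysis* 1973; **10**:364–369.
12. Kyng R, Zhang P. Hardness results for structured linear systems. *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science*, 2017; 684–695.
13. Kitaev AYu, Shen AH, Vyalyi MN. *Classical and Quantum Computation*. American Mathematical Society: Providence, 2002.
14. Ailon N, Chazelle B. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing* 2009; **39**:302–322.
15. Bilu Y, Linial N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 2006; **26**:495–519.
16. Marcus AW, Spielman DA, Srivastava N. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 2015; **182**:307–325.
17. Alon N, Bruck J, Naor J, Naor M, Roth RM. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory* 1992; **38**:509–516.
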